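# Vortices of the Optimal Control for an Elliptic System with a Pointwise Euclidean Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the vector Poisson equation under the constraint $|u(x)|\le1$ is studied for vanishing control cost. For two controls in the plane and a $C^2$ target, a vortex of the optimal control has degree $|k|\le3$ if the control has a uniform radial limit there, or if the cubic Taylor polynomial of the adjoint state is nonzero. A logarithmic spiral vortex of degree $k$ and pitch $\tau\neq0$ satisfies $k^2+\tau^2=8$. All these values occur for smooth targets. In two and three dimensions, a symmetry forces exact tracking near its centre for every symmetric $C^3$ target if and only if it admits no nonzero equivariant polynomial of degree at most three. For large symmetric planar targets the radius of the tracking region is determined. It is exponentially small for degree four.

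*Key words and phrases.* optimal control, Euclidean norm constraint, bang-bang control, vortex, inactive set.

## 1. Introduction

Elliptic control problems without control cost are usually analyzed under a nondegeneracy assumption on the zeros of the adjoint state, see e.g. [5, 9, 10]. For a scalar control with bilateral bounds, these zeros form switching surfaces. For vector-valued controls in a ball, Kunisch and Lu [6] showed that the optimal control for the cost parameter $\alpha>0$ is $p_\alpha/\max(\alpha,|p_\alpha|)$, where $p_\alpha$ is the adjoint state. They deduced that it is continuous, and computed it by a semismooth Newton method with continuation towards small $\alpha$. At $\alpha=0$ the formula becomes $u=p/|p|$, so two controls in the plane form vortices around the zeros of $p$. We ask which winding numbers these vortices can have, and what becomes of a vortex whose winding number is too large.

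Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded smooth domain containing the origin. Let $\alpha\ge0$ and $y_d\in C^2(\bar\Omega,\mathbb R^m)$. We consider the cost functional
$$J_\alpha(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$$
and the state equation used in the numerical tests of [6],
$$-\Delta y=u,\qquad y|_{\partial\Omega}=0. \tag{1.1}$$

**Problem 1.1.** Minimize $J_\alpha(y,u)$ subject to (1.1) and $|u(x)|\le1$ for a.e. $x\in\Omega$.

For $n=m=2$ and $\alpha=0$ we prove, without any symmetry of the data, that a vortex has degree $|k|\le3$ if $u$ has a uniform radial limit there or if the cubic Taylor polynomial of $p$ is nonzero. If instead $u$ is asymptotic to $e^{i(k\theta+\tau\log r)}$ with $\tau\ne0$, then $k^2+\tau^2=8$. Both restrictions are sharp, and the degree bound fails for $C^{1,1}$ targets. We do not know whether it holds for the remaining vortices, at which the cubic Taylor polynomial vanishes and $u$ has neither kind of limit.

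If a symmetry of a $C^3$ target excludes the winding numbers $|k|\le3$, no assumption on limits is needed. The vortex then opens into a disc on which $y=y_d$, however large the target is. On a fixed smaller disc the constraint is inactive for every $\alpha$, and this persists under small nonsymmetric perturbations.

The closest earlier results that we know concern ordinary differential equations and free boundaries. Logarithmic spirals in time are known for Fuller's problem with controls in a disc [7, 12]. Energy methods giving compact support for fourth order equations go back to Bernis [4], and Lemma 2.2 is of this type. The second order system $\Delta p=p/|p|$ is studied in [1]. The ideas of forcing degeneracy by symmetry and of following a logarithmically drifting polynomial come from work on the unstable obstacle problem [2, 3]. Our multiplier in Lemma 4.1 is that of Popov [8], and its derivative part corresponds to the monotonicity formula of Weiss [11]. We are not aware of earlier results on the degree of vortices of optimal controls.

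Section 2 contains the optimality system and two local estimates. The degree bound is proved in section 3. Section 4 treats symmetric targets, and section 5 gives explicit solutions which show sharpness.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)^m$, and $B_r$ for the ball of radius $r$ about the origin. The solution operator of (1.1) is $T$. A source term $d$ in (1.1), as in [6], is absorbed by replacing $y_d$ with $y_d-Td$. A $C^3$ function is called *flat* if its Taylor polynomial of degree three at the origin vanishes.

## 2. Optimality System for Vanishing Control Cost

Since $T$ is injective, Problem 1.1 is strictly convex in $u$ and has a unique solution $(y_\alpha,u_\alpha)$ for every $\alpha\ge0$. Put $p_\alpha=T(y_d-y_\alpha)$ and $f=-\Delta y_d$. We omit the index when $\alpha=0$.

**Proposition 2.1.** *An admissible pair is optimal if and only if $p_\alpha=\max(\alpha,|p_\alpha|)u_\alpha$ a.e. In particular,*
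$$\Delta^2p_\alpha+u_\alpha=f,\qquad p_\alpha=\max(\alpha,|p_\alpha|)\,u_\alpha,\qquad |u_\alpha|\le1. \tag{2.1}$$
*If $\tilde p_{\tilde\alpha}$ belongs to the target $\tilde y_d$ and the parameter $\tilde\alpha$, then*
$$\|p_\alpha-\tilde p_{\tilde\alpha}\|_{L^\infty}\le C\big(\|y_d-\tilde y_d\|+|\alpha-\tilde\alpha|^{1/2}\big). \tag{2.2}$$

*Proof.* Optimality is equivalent to $(\alpha u_\alpha-p_\alpha,v-u_\alpha)\ge0$ for all admissible $v$. The pointwise form of this inequality is the stated relation, cf. [6, Theorem 2.3] for $\alpha>0$. Adding the variational inequalities of two problems gives
$$\|y_\alpha-\tilde y_{\tilde\alpha}\|^2\le(y_d-\tilde y_d,\,y_\alpha-\tilde y_{\tilde\alpha})+2|\Omega|\,|\alpha-\tilde\alpha|.$$
Since $T$ maps $L^2$ boundedly into $H^2\subset L^\infty$, we obtain (2.2). □

We use the standard interior estimate
$$\|z\|_{W^{4,q}(B_{3/4})}\le C_q\big(\|z\|_{L^1(B_1)}+\|\Delta^2z\|_{L^\infty(B_1)}\big),\qquad 1<q<\infty. \tag{2.3}$$
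Thus $p_\alpha$ and $T^2u_\alpha$ are bounded in $C^3$ on compact subsets of $\Omega$, uniformly in $\alpha$. The bound for $T^2u_\alpha$ is also independent of $y_d$. System (2.1) is invariant under the rescaling $p_\alpha\mapsto r^{-4}p_\alpha(r\,\cdot)$, with $u_\alpha(r\,\cdot)$, $f(r\,\cdot)$ and $\alpha/r^4$ in place of $u_\alpha$, $f$ and $\alpha$.

**Lemma 2.2.** *There are $\delta\in(0,\frac13]$ and $L>0$, depending only on $n$ and $m$, with the following property. If $\alpha\ge0$ and (2.1) holds in $B_R$ with $|f|\le\delta$ and $|p_\alpha|\le S$, then $|p_\alpha|\le\alpha/2$ in $B_{R-2LS^{1/4}}$.*

*Proof.* Suppose first that $\alpha\le2S$ and that $|p_\alpha|\le S$ on the ball of radius $LS^{1/4}$ about $x$. We claim that $|p_\alpha(x)|\le S/16$.

The function $z(\xi)=p_\alpha(x+S^{1/4}\xi)/S$ satisfies $|z|\le1$, $\Delta^2z=f-u_\alpha$ and $u_\alpha\cdot z\ge|z|^2/2$ on $B_L$. Take a cut-off function $\eta$ in $B_L$, equal to one on $B_{L/2}$, with $|D^j\eta|\le CL^{-j}$. Young's inequality and
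$$\int\eta^2|\nabla z|^2\le2\int\eta^2|z||\Delta z|+CL^{-2}\int_{B_L}|z|^2$$
give $\int\Delta z\cdot\Delta(\eta^4z)\ge-CL^{-4}\int_{B_L}|z|^2$. Testing the equation with $\eta^4z$ therefore yields
$$\int_{B_{L/2}}|z|^2\le CL^{n-4}+C\delta L^n.$$
By (2.3), $z$ has a universal Lipschitz constant near the origin. Since $n\le3$, the claim follows on choosing first $L$ large and then $\delta$ small.

Now apply the claim with $S_j=16^{-j}S$, $j=0,1,\dots$, as long as $\alpha\le2S_j$. Step $j$ reduces the radius by $2^{-j}LS^{1/4}$. If $\alpha>0$, we stop with $|p_\alpha|\le S_j<\alpha/2$. If $\alpha=0$, we let $j\to\infty$. □

**Lemma 2.3.** *Let $z$ be flat and $|z|+|\Delta^2z|\le A$ in $B_1$. For $0<r\le\frac14$ there are homogeneous biharmonic polynomials $Q_r$ of degree four with*
$$\sup_{B_r}|z-Q_r|\le CAr^4. \tag{2.4}$$
*Moreover $Q_r-Q_{r'}=O(1)$ for comparable radii $r,r'$, and $Q_r=O(|\log r|)$. If $\Delta^2z(x)\to0$ as $x\to0$, the left side of (2.4) is $o(r^4)$, and both $O$ can be replaced by $o$.*

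*Proof.* Let $\Gamma$ be the fundamental solution of $\Delta^2$. Let $K(x,\xi)$ be $\Gamma(x-\xi)$ minus its cubic Taylor polynomial in $x$ at $x=0$. This kernel is jointly homogeneous of degree $4-n$. For $n=2$ the logarithm of a scaling factor multiplies $|x-\xi|^2$ and is removed by the subtraction.

With $g=\Delta^2z$, the function $z-\int_{B_1}K(\cdot,\xi)g(\xi)\,d\xi$ is biharmonic and flat. It thus equals its quartic Taylor term up to $O(A|x|^5)$.

Let $|x|\le r$. By homogeneity, $\int_{B_{2r}}|K(x,\xi)|\,d\xi\le Cr^4$. For $|\xi|>2r$, the kernel equals a homogeneous biharmonic quartic in $x$ up to $O(r^5|\xi|^{-n-1})$. Collecting the quartic terms in $Q_r$, we find
$$\sup_{B_r}|z-Q_r|\le Cr^4\sup_{B_{2r}}|g|+Cr^5\int_{B_1\setminus B_{2r}}\frac{|g(\xi)|}{|\xi|^{n+1}}\,d\xi+CAr^5.$$
This gives (2.4) and its $o(r^4)$ version. The other assertions follow by comparing $Q_r$ and $Q_{r'}$ on the smaller ball and summing over dyadic radii. □

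We finally record the polar form of the operator. Write $r=|x|=e^s$ and $z=r^4\varphi(s,\theta)$. Then $\Delta^2z=P(\partial_s)\varphi$, where $P$ acts on spherical harmonics of degree $\ell$ by
$$P_\ell(\lambda)=(\lambda+4-\ell)(\lambda+2-\ell)(\lambda+\ell+n)(\lambda+\ell+n+2). \tag{2.5}$$
For real $\tau$ and $\varepsilon$, put $\kappa=2+\frac n2-\varepsilon$, $\nu=\ell+\frac n2-1$ and $E=\tau^2+\nu^2+1-\kappa^2$. With $\zeta=\kappa+i\tau$ we have
$$P_\ell(i\tau-\varepsilon)=(\zeta^2-\nu^2-1)^2-4\nu^2=E^2-4\kappa^2\tau^2-4\nu^2-4i\kappa\tau E. \tag{2.6}$$

## 3. Degree of a Vortex

In this section $n=m=2$ and $\alpha=0$, and $\mathbb R^2$ is identified with $\mathbb C$.

We call the origin a *vortex* if $u$ is continuous with $|u|=1$ in a punctured disc. Its degree $k$ is the winding number of $u$ on small circles. The vortex is *conical* if $u(re^{i\theta})$ converges uniformly to some $u_0(\theta)$ as $r\to0$. It is a *spiral of pitch* $\tau\neq0$ if $u(re^{i\theta})-c\,e^{i(k\theta+\tau\log r)}\to0$ uniformly for some $|c|=1$.

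Degrees will be bounded by the following observation.

**(Z)** Let $v:S^1\to S^1$ be continuous of degree $k$, and let $\varphi=|\varphi|v$. For every unit vector $e$, the function $\varphi\cdot e$ has at least $2|k|$ zeros.

Indeed, $v$ takes each of the two values orthogonal to $e$ at least $|k|$ times.

Let $\langle\cdot,\cdot\rangle$ be the normalized real inner product of $L^2(S^1)$. Let $\Pi_j$ be the projection onto the Fourier modes $\pm j$. By (2.5),
$$\mathcal L:=P(0)=(\partial_\theta^2+4)(\partial_\theta^2+16),\qquad P_2'(0)=48,\qquad P_4'(0)=-96.$$
The kernel $\mathcal N$ of $\mathcal L$ is the range of $\Pi_2+\Pi_4$. The only modes on which $\mathcal L$ is negative are $\pm3$.

**Lemma 3.1.** *Let $u_0:S^1\to S^1$ be continuous and $b\in\mathbb R^2$. If $\mathcal L\varphi=b-u_0$ and $\varphi=|\varphi|u_0$, then $|\deg u_0|\le3$.*

*Proof.* We first show that a threefold symmetry is automatic. Let $\tilde\varphi,\tilde u_0$ be the translates of $\varphi,u_0$ by $2\pi/3$, and let $\psi=\varphi-\tilde\varphi$. Pointwise,
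$$(u_0-\tilde u_0)\cdot\psi=(|\varphi|+|\tilde\varphi|)(1-u_0\cdot\tilde u_0)\ge0,$$
and hence $\langle\mathcal L\psi,\psi\rangle\le0$. As $\psi$ has no modes $\pm3$, this forces $\mathcal L\psi=0$, that is, $u_0=\tilde u_0$. Averaging over the three translates preserves both hypotheses, so we may assume that $\varphi$ has period $2\pi/3$.

Choose a unit vector $e$ with $b\cdot e=0$ and put $w=\varphi\cdot e$. Then $\mathcal Lw=-u_0\cdot e$ and
$$\langle\mathcal Lw,w\rangle=-\langle|\varphi|,(u_0\cdot e)^2\rangle\le0. \tag{3.1}$$
If $w\equiv0$, then $u_0\cdot e\equiv0$ and $u_0$ is constant. Otherwise, with $t=3\theta+\mathrm{const}$, write
$$w=A\cos t+\xi(t),\qquad \xi(t)=\sum_{j\ne\pm1}\xi_je^{ijt}.$$
The symbol of $\mathcal L$ on $e^{ijt}$ is $d_j=(9j^2-4)(9j^2-16)$. We have $d_0=64$, $d_{\pm1}=-35$, $d_{\pm2}=640$, and $d_j\ge61j^4$ for $|j|\ge3$. Inequality (3.1) reads
$$\sum_{j\ne\pm1}d_j|\xi_j|^2\le\frac{35}2A^2,$$
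so $A\neq0$. Furthermore,
$$\sum_{j\ne\pm1}\frac{1+j^2}{d_j}\le\frac1{64}+\frac{10}{640}+\frac{20}{9\cdot61}\sum_{j\ge3}\frac1{j^2}<\frac1{20}.$$
The Cauchy–Schwarz inequality now gives $\xi^2+(\xi')^2\le\frac78A^2$ everywhere.

For $0\le\vartheta\le1$, a multiple zero of $A\cos t+\vartheta\xi$ would imply $A^2=\vartheta^2(\xi^2+(\xi')^2)$, which is impossible. The number of zeros is therefore independent of $\vartheta$. So $w$ has two zeros per period in $t$ and six zeros on $S^1$, and (Z) completes the proof. □

**Lemma 3.2.** *Let $u_0:S^1\to S^1$ be continuous, and put $\gamma_2=\frac1{48}\Pi_2u_0$, $\gamma_4=-\frac1{96}\Pi_4u_0$ and $\gamma=\gamma_2+\gamma_4$. If $\gamma\not\equiv0$ and $\gamma=|\gamma|u_0$, then $|\deg u_0|\le2$.*

*Proof.* Let $\tilde u_0=-u_0(\cdot+\frac\pi2)$ and $\tilde\gamma=-\gamma(\cdot+\frac\pi2)=\gamma_2-\gamma_4$. Then $\tilde\gamma=|\tilde\gamma|\tilde u_0$ and $\Pi_4\tilde u_0=-\Pi_4u_0$. As in the previous proof,
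$$0\le\langle u_0-\tilde u_0,\gamma-\tilde\gamma\rangle=4\langle\Pi_4u_0,\gamma_4\rangle=-384\langle\gamma_4,\gamma_4\rangle.$$
Hence $\gamma=\gamma_2$. A nonzero component of $\gamma_2$ has four zeros, and (Z) applies. □

We can now prove the main result.

**Theorem 3.3.** *Let $n=m=2$, $\alpha=0$ and $y_d\in C^2(\bar\Omega)$. Suppose that the origin is a vortex of degree $k$.*

(a) *If $p$ is not flat, then $|k|\le3$.*

(b) *If the vortex is conical, then $|k|\le3$.*

(c) *If the vortex is a spiral of pitch $\tau\ne0$, then $k^2+\tau^2=8$ and $\Delta y_d(0)=0$.*

*Proof.* **(a)** Let $\pi_\ell$, $\ell\le3$, be the first nonzero homogeneous Taylor term of $p$. Choose $e$ with $\pi_\ell\cdot e\not\equiv0$. As $r\to0$, the functions $r^{-\ell}p(re^{i\theta})\cdot e$ converge in $C^3(S^1)$ to $\pi_\ell(e^{i\theta})\cdot e$. The zeros of the limit have total multiplicity at most $2\ell$, and each has multiplicity at most three. By Rolle's theorem, $p\cdot e$ has at most $2\ell$ zeros on small circles. By (Z), $|k|\le\ell$.

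**(b)** By (a) we may assume that $p$ is flat. Define $\gamma$ from the limit $u_0$ as in Lemma 3.2, and solve
$$\mathcal L\varphi_0=f(0)-u_0+(\Pi_2+\Pi_4)u_0.$$
The function $w=r^4(\varphi_0(\theta)-\gamma(\theta)\log r)$ is flat and lies in $W^{4,q}_{loc}$ for all $q<\infty$. It satisfies $\Delta^2w=f(0)-u_0(\theta)$. Thus $\Delta^2(p-w)\to0$ at the origin.

Writing $p=r^4\varphi$, Lemma 2.3 gives, uniformly in $\theta$ as $s\to-\infty$,
$$\varphi(s,\cdot)=\varphi_0-s\gamma+q_s+o(1),\qquad q_s\in\mathcal N,\quad q_s=o(|s|). \tag{3.2}$$
Recall that $\varphi=|\varphi|u$. If $\gamma\not\equiv0$, we divide by $|s|$ and obtain $\gamma=|\gamma|u_0$ in the limit. Lemma 3.2 gives $|k|\le2$.

If $\gamma\equiv0$, then $u_0$ is orthogonal to $\mathcal N$. Suppose that $q_s$ is unbounded as $s\to-\infty$. Normalizing (3.2) along a subsequence gives $q\in\mathcal N\setminus\{0\}$ with $q=|q|u_0$. Then $\langle u_0,q\rangle>0$, a contradiction. So $q_s$ is bounded and has a limit point $q$. The function $\varphi_0+q$ satisfies the hypotheses of Lemma 3.1 with $b=f(0)$, and $|k|\le3$.

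**(c)** Here $p$ is flat, since otherwise $u$ would converge along some ray. Put $U=c\,e^{i(k\theta+\tau s)}$ and $D=P_{|k|}(i\tau)$. The roots of $P_{|k|}$ are real, so $D\ne0$. Applying Lemma 2.3 to $p-r^4(f(0)/64-U/D)$ gives
$$\varphi(s,\cdot)=-U/D+F_s+o(1),\qquad F_s=f(0)/64+q_s,\quad q_s\in\mathcal N.$$
Here $F_s$ changes by $o(1)$ on intervals of fixed length. Since $\varphi\bar U=|\varphi|(1+o(1))$, we have
$$\operatorname{Im}\big(-1/D+F_s\bar U\big)=o(1)\,(1+\sup|F_s|).$$
Evaluate this at $s-j\pi/(2|\tau|)$, $j=0,1,2,3$, where $U$ is multiplied by the four fourth roots of unity. Taking differences yields $\sup|F_s|=o(1)(1+\sup|F_s|)$, so $F_s\to0$.

As $q_s$ has mean zero, $f(0)=0$. Moreover $-1/D=\lim|\varphi|$ is real. By (2.6), $\operatorname{Im}D=-12\tau(\tau^2+k^2-8)$, and the assertion follows. □

*Remark 3.1.* The Euclidean norm is essential in (3.1). For the ball, the components of $u$ and $p$ have the same sign in every direction $e$. We can therefore choose the direction in which the target does not appear.

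## 4. Symmetric Targets

We return to $n\in\{2,3\}$ and arbitrary $m$. Let $G$ be a closed subgroup of $O(n)$ which leaves $\Omega$ invariant, and let $\sigma:G\to O(m)$ be a continuous homomorphism. A function $v$ is *equivariant* if $v(gx)=\sigma(g)v(x)$ for all $g\in G$. If $y_d$ is equivariant, so are $y_\alpha$, $u_\alpha$ and $p_\alpha$, by uniqueness. Consider the condition

**(S)** Every equivariant polynomial map $\mathbb R^n\to\mathbb R^m$ of degree at most three is zero.

Under (S), equivariant $C^3$ functions are flat, and their restrictions to spheres contain only spherical harmonics of degree $\ell\ge4$.

### 4.1. Exact tracking near the centre

**Lemma 4.1.** *Assume (S). Let $(p,u)$ be an equivariant solution of (2.1) with $\alpha=0$ in $B_1$, and suppose that $|p|\le A$ and $|f(x)|\le\delta|x|$. Then $p=0$ in $B_c$, where $c>0$ depends only on $A$, $n$ and $m$.*

*Proof.* Write $p=r^4\varphi$. By Lemma 2.3 and (2.3), the $H^4$ norm of $\varphi$ on $(s-1,s)\times S^{n-1}$ is $O(|s|)$ as $s\to-\infty$. Fix a smooth $\chi(s)$ with values in $[0,1]$, equal to one for $s\le-2$ and to zero for $s\ge-1$. For $0<\varepsilon\le\frac12$ put $\omega=\chi e^{\varepsilon s}$ and $\psi=\omega\varphi\in H^4(\mathbb R\times S^{n-1})$. We estimate
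$$I=\int P(\partial_s-\varepsilon)\psi\cdot\big((1+\varepsilon)\psi-\psi_s\big)\,ds\,d\theta$$
from both sides.

For $\ell\ge4$, the quantities in (2.6) satisfy $\nu\ge\kappa+1$, and hence $E\ge2\nu\ge2\kappa$. At $\lambda=i\tau-\varepsilon$ this gives
$$\operatorname{Re}P_\ell\ge-4\kappa^2\tau^2,\qquad-\tau\operatorname{Im}P_\ell\ge8\kappa^2\tau^2.$$
Thus $(1+\varepsilon)\operatorname{Re}P_\ell-\tau\operatorname{Im}P_\ell\ge2\kappa^2\tau^2\ge\tau^2$. Plancherel's theorem yields $I\ge\int|\psi_s|^2$.

Terms containing derivatives of $\chi$ are supported in $-2\le s\le-1$. By (2.3) their contribution is bounded by a constant $C(A)$ independent of $\varepsilon$. Up to such terms, the two factors in $I$ are $\omega(f-u)$ and $\omega(\varphi-\varphi_s)$.

We have $u\cdot\varphi=|\varphi|$ and $u\cdot\varphi_s=\partial_s|\varphi|$ a.e., because both derivatives vanish a.e. where $\varphi=0$. Therefore
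$$\int\omega^2u\cdot(\varphi-\varphi_s)=\int\big(\omega^2+(\omega^2)'\big)|\varphi|\ge\int\omega^2|\varphi|-C(A).$$
Since $|f|\le\frac13e^s$, we also have
$$\int\omega f\cdot\big((1+\varepsilon)\psi-\psi_s\big)\le\frac12\int\omega^2|\varphi|+\int|\psi_s|^2+C.$$
Combining the three estimates gives $\int\omega^2|\varphi|\le C(A)$. Letting $\varepsilon\to0$, we obtain
$$\int_{B_{1/8}}|p(x)|\,|x|^{-n-4}\,dx\le C(A). \tag{4.1}$$

Let $p_j(x)=2^{4j}p(2^{-j}x)$. By (4.1), $\sum_{j\ge3}\|p_j\|_{L^1(B_1)}\le C(A)$. Given $\eta\in(0,1)$, some $j\le3+C(A)/\eta$ thus satisfies $\|p_j\|_{L^1(B_1)}\le\eta$. By (2.3), this $p_j$ has a universal Lipschitz constant on $B_{3/4}$, so $|p_j|\le C\eta^{1/(n+1)}$ on $B_{1/2}$. For a sufficiently small universal $\eta$, Lemma 2.2 shows that $p_j=0$ on $B_{1/4}$. □

**Theorem 4.2.** *The following statements are equivalent.*

(i) *Condition (S) holds.*

(ii) *For every equivariant $y_d\in C^3(\bar\Omega)$, the optimal state for $\alpha=0$ coincides with $y_d$ near the origin.*

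(iii) *For every such $y_d$ there is a ball about the origin on which $|u_\alpha|<1$ for all $\alpha>0$.*

*Under (S), each such $y_d$ has a neighbourhood in $C^2(\bar\Omega)$ and a radius $r>0$ with the following property. For every target $\tilde y_d$ in this neighbourhood, equivariant or not, we have $\tilde y=\tilde y_d$ in $B_r$, and $|\tilde u_\alpha|\le\frac12$ in $B_r$ for all $\alpha>0$.*

*Proof.* Assume (S). Then $f(0)=0$ and $|f(x)|\le C|x|$. After rescaling, Lemma 4.1 gives $r>0$ such that $p=0$ and $|f|\le\delta/2$ in $B_{2r}$.

Choose $S>0$ with $2LS^{1/4}\le r$. By (2.2) there is $\alpha_0>0$ such that $|\tilde p_\alpha|\le S$ and $|\Delta\tilde y_d|\le\delta$ in $B_{2r}$ whenever $\alpha\le\alpha_0$ and $\tilde y_d$ is close to $y_d$. Lemma 2.2 gives $|\tilde p_\alpha|\le\alpha/2$ in $B_r$. For $\alpha=0$ this means $\tilde p=0$, and hence $\tilde y=\tilde y_d$. For $0<\alpha\le\alpha_0$ it means $|\tilde u_\alpha|\le\frac12$.

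For $\alpha>\alpha_0$ we use $p_\alpha(0)=0$, the uniform Lipschitz bound for $p_\alpha$, and (2.2). After reducing $r$ and the neighbourhood, they give $|\tilde p_\alpha|\le\alpha_0/2$ in $B_r$. This proves the last assertion, and with it (ii) and (iii).

Conversely, let $\pi\ne0$ be an equivariant polynomial of degree at most three. Let $p^0$ be its product with a radial cut-off function equal to one near the origin, and take $y_d=-M\Delta p^0$. Then $p=Mp^0-T^2u$ is not flat for large $M$.

If (iii) held, then $|p_\alpha|<\alpha$ on a fixed ball, and $p$ would vanish there by (2.2). If (ii) held, then $u=f=0$ near the origin, and again $p=|p|u=0$. Both conclusions are false. □

*Remark 4.1.* The structural assumption $|\{|p|\le\epsilon\}|\le C\epsilon^\mu$, $\mu>0$, which is common in the analysis of bang-bang problems [5, 9], thus fails for every $C^3$ target with a symmetry satisfying (S).

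*Remark 4.2.* An example with $n=m=3$ is an axial vector field with the full symmetry of the cube, where $\sigma(g)=\det(g)\,g$. The first component of an equivariant polynomial is divisible by $x_2x_3(x_2^2-x_3^2)$, and likewise for the others. So (S) holds.

### 4.2. Size of the core

Let $n=m=2$, $k\ge1$ and $N>2k$, and let $\Omega$ be invariant under rotation by $2\pi/N$. Suppose that $y^0\in C^\infty(\bar\Omega)$ satisfies
$$y^0(e^{2\pi i/N}x)=e^{2\pi ik/N}y^0(x),\qquad x\in\Omega\subset\mathbb C.$$
The only equivariant polynomials of degree at most $k$ are the complex multiples of $x^k$. Hence (S) holds exactly when $k\ge4$, and
$$p^0:=Ty^0=Ax^k+O(|x|^{k+1}).$$
Take $y_d=My^0$ and $\alpha=0$. Let $R_M\ge0$ be the radius of the largest disc about the origin on which $p=0$.

**Theorem 4.3.** *Assume $A\ne0$. For all large $M$, the control $u$ has degree $k$ on a fixed small circle about the origin, and the following holds.*

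(a) *If $k\le3$, then $R_M=0$ and the origin is a conical vortex of degree $k$.*

(b) *If $k\ge5$, then $cM^{-1/(k-4)}\le R_M\le CM^{-1/(k-4)}$ with $c,C>0$ independent of $M$.*

(c) *If $k=4$, then $\log R_M=-96|A|M+O(\log M)$.*

*Proof.* We have $p=Mp^0-v$, where $v=T^2u$ is equivariant and bounded in $C^3$ near the origin, uniformly in $M$. This gives the degree on a fixed circle. It also gives (a), since the first Taylor term of $p$ is $(MA+O(1))x^k$.

For $k\ge4$ we have $|f(x)|\le CM|x|^k$, and $v$ is flat with $\Delta^2v=u$. The polynomials $Q_r$ which Lemma 2.3 assigns to $v$ can be taken equivariant, by averaging over the group.

**(b)** Here $Q_r=0$, so $|p-Mp^0|\le Cr^4$. Put $r_M=M^{-1/(k-4)}$. Then $p\ne0$ on the circle of radius $C'r_M$ for a large fixed $C'$. On the other hand, $r_M^{-4}p(r_M\,\cdot)$ is bounded on $B_1$ uniformly in $M$, and $|f(r_Mx)|\le Cr_M^4|x|$. Lemma 4.1 gives $R_M\ge cr_M$.

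**(c)** Let $a(s)$, $b(s)$ and $\hat u(s)$ be the coefficients of $e^{4i\theta}$ in $\varphi=p/r^4$, in $v/r^4$ and in $u$. Put $s_1=-\log M$. Now $Q_r$ is a multiple of $x^4$, so Lemma 2.3 gives $b(s)=O(1+|s|)$ and
$$\varphi(s,\theta)=a(s)e^{4i\theta}+O(1)\quad(s\le s_1),\qquad|a(s_1)|=|A|M+O(\log M). \tag{4.2}$$

By (2.5), $b$ solves $(\partial_s-2)(\partial_s+6)(\partial_s+8)b'=\hat u$ on a fixed half-line $s<s_0$. The bounded inverse of this third order operator on $\mathbb R$ is convolution with $-\mu/96$. Here $\mu$ is a convolution of three one-sided exponential densities, so it is a probability density with $\mu(t)\le Ce^{-2|t|}$.

Extend $\hat u$ by zero. The growth bound for $b$ excludes the homogeneous solutions $e^{-6s}$ and $e^{-8s}$, so $b'=-\frac1{96}\mu*\hat u+O(e^{2s})$. The term $Mp^0$ contributes $O(Me^s)$ to $a'$. Therefore
$$a'=\tfrac1{96}\,\mu*\hat u+O(e^{s-s_1}),\qquad s\le s_1. \tag{4.3}$$
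Since $|\hat u|\le1$, this gives $|a(s)|\ge|a(s_1)|-(s_1-s)/96-C$. As $a$ vanishes for $s\le\log R_M$, the upper bound for $\log R_M$ follows.

For the lower bound, note that $a$ is uniformly Lipschitz for $s\le s_1$ by (4.3). Together with (4.2) and $\varphi=|\varphi|u$, this shows
$$\hat u(t)=\frac{a(s)}{|a(s)|}+O\Big(\frac{1+|t-s|}{|a(s)|}\Big),\qquad s,t\le s_1,\quad a(s)\ne0.$$
Inserting this into (4.3), we find
$$|a|'\ge\frac1{96}-\frac{C_1}{|a|}-C_1e^{s-s_1}.$$
Put $C_0=192C_1$ and
$$\Phi(t)=\int_{C_0}^t\Big(\frac1{96}-\frac{C_1}\xi\Big)^{-1}d\xi=96t+O(\log t).$$
As long as $|a|\ge C_0$, we have $\frac d{ds}\Phi(|a|)\ge1-Ce^{s-s_1}$. Hence $|a(s_2)|=C_0$ at some point $s_2\le s_1$ with
$$s_2\ge s_1-\Phi(|a(s_1)|)-C=-96|A|M-O(\log M).$$
Let $r_2=e^{s_2}\le1/M$. By (4.2) and the Lipschitz bound for $a$, the function $r_2^{-4}p(r_2\,\cdot)$ is bounded on $B_1$ uniformly in $M$. Also $|f(r_2x)|\le CM^{-3}|x|$. Lemma 4.1 gives $R_M\ge cr_2$. □

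## 5. Examples

We construct exact solutions for $n=m=2$, $\alpha=0$ and $\Omega=B_1$. Let
$$u=e^{i(k\theta+\tau\log r)},\qquad p=\rho(r)u,\qquad y=Tu,\qquad y_d=y-\Delta p, \tag{5.1}$$
where $\rho$ is smooth on $(0,1]$, positive on $(0,1)$, and zero at $r=1$. Near $r=0$ we choose $\rho$ from Table 5.1.

**Table 5.1.** Profiles with $\Delta^2p+u=0$ near the origin.

| degree | pitch | $\rho(r)$ near $0$ |
|---|---|---|
| $0$ | $0$ | $1-r^4/64$ |
| $\pm1$ | $0$ | $r-r^4/45$ |
| $\pm2$ | $0$ | $-r^4\log r/48$ |
| $\pm3$ | $0$ | $r^4/35$ |
| $0,\pm1,\pm2$ | $\pm\sqrt{8-k^2}$ | $r^4/(36\tau^2+4k^2)$ |

The identity $\Delta^2p+u=0$ follows in each case from (2.5) and (2.6). So $y_d$ is harmonic near the origin. It is smooth elsewhere up to the boundary, because $u$ and $p$ are. By Proposition 2.1, $u$ is optimal. Together with Theorem 3.3, this gives a complete answer for the fields (5.1).

**Corollary 5.1.** *Let $k\in\mathbb Z$ and $\tau\in\mathbb R$. The field $e^{i(k\theta+\tau\log r)}$ is the optimal control on the unit disc for $\alpha=0$ and some $C^2$ target if and only if*
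$$\tau=0\ \text{ and }\ |k|\le3,\qquad\text{or}\qquad k^2+\tau^2=8.$$
*In these cases the target can be chosen in $C^\infty(\bar\Omega)$.*

The regularity of the target cannot be lowered from $C^2$ to $C^{1,1}$. For $|k|\ge4$, take $\tau=0$ and $\rho=r^4$ near the origin in (5.1). There $y_d$ is the sum of a harmonic function and a multiple of $r^2e^{ik\theta}$, so $y_d\in C^{1,1}(\bar\Omega)$. The optimal control $e^{ik\theta}$ has a conical vortex of degree $k$.
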